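# On Exact Learning of Unordered Tree Patterns over Finite Alphabets: An Exponential Lower Bound for Into Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under one-to-one into semantics, an unordered tree pattern matches an instance if, after substitution for its variables, it embeds in the instance. Amoth, Cull, and Tadepalli showed that such a pattern can be learned from queries in polynomial time when the label alphabet is infinite. We show that this fails over every finite alphabet with at least two labels. Learning one pattern with $v$ variables and polynomially many nodes then requires $2^{\Omega(v)}$ equivalence, subset, and membership queries, or a hypothesis with $2^{\Omega(v)}$ trees. The bound allows unlimited computation and arbitrary unions of patterns as hypotheses. For each fixed alphabet it is optimal up to the constant in the exponent. We also locate the number of labels needed: with $q$ labels, patterns with at most $q$ distinct leaf symbols are learnable in polynomial time, while those with $q+\omega(\log q)$ are not learnable in polynomial time by unions of patterns. Finally, if there are pseudorandom functions in $NC^1$, no polynomial-time evaluable hypothesis language gives a deterministic learner from equivalence and membership queries whose dependence on $v$ is subexponential.

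**Keywords:** tree patterns, exact learning, finite alphabets, query lower bounds

## 1. Introduction

The nodes of a parse tree or a structured document usually take their labels from a fixed vocabulary. Algorithms for learning tree patterns, on the other hand, often assume that a new label is always available. This paper asks how much the learnability of unordered tree patterns depends on that assumption.

We work in the exact learning model of Angluin (1988), with equivalence queries (EQ), subset queries (SQ), and membership queries (MQ). The closest earlier work is that of Amoth, Cull, and Tadepalli (2001), who compared two ways of matching unordered patterns with repeated variables over an infinite alphabet. Under *onto* semantics an instance may have no extra children, and they proved that polynomial learning from EQ and SQ is impossible (their Theorems 9 and 10). Under *into* semantics extra children are allowed, and they gave a polynomial-time learner for a single pattern (their Theorem 19). Their learner places two candidate leaves side by side, so that one query tests exponentially many ways of splitting a repeated label. They concluded that hardness arises from the combination of repeated variables and onto matching.

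Other results concern different classes. Arimura, Ishizaka, and Shinohara (1997) learn unions of ordered patterns from EQ and MQ under a condition on the alphabet. Matsumoto et al. (2003) prove a lower bound for unions of ordered patterns with structured variables, when equivalence queries return no counterexample. We know of no earlier superpolynomial query lower bound for learning a single into pattern from EQ and SQ.

We show that repeated variables and a finite alphabet already make learning hard. For any fixed alphabet of at least two labels, and with unions of patterns as hypotheses, the cost of learning a $v$-variable pattern is $2^{\Theta(v)}$ up to polynomial factors. Thus a learner can do at most polynomially better than listing all substitution instances. The alphabet must in fact be almost as large as the set of variables. One label per leaf symbol suffices for polynomial time, and a superlogarithmic shortfall rules it out.

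The proof constructs exponentially many targets with a large common part. Extra children do not help the learner, because a query that tests many targets at once also contains an instance of the common part. Equivalence queries do not help, because a parity argument shows that no small union of patterns expresses the common part.

Several ingredients come from elsewhere. The adversary follows Angluin's (1988) sunflower argument and the certificate method of Hellerstein et al. (1996). Our sum of two trees is a parity gadget of the kind used by Cai, Fürer, and Immerman (1992) and, for tree isomorphism, by Jenner et al. (2003). To evaluate a formula while concealing it, we use the protocol of Feige, Kilian, and Naor (1994), with the children of an unordered node standing for the random choices.

Section 2 fixes the definitions. Section 3 proves the lower bound, and Section 4 gives the upper bounds. Section 5 treats other hypothesis languages, and Section 6 lists what remains open. Proofs of the lemmas are in the appendix.

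## 2. Formal preliminaries

Let $\Sigma$ be an alphabet of $q\ge2$ labels, two of which are called $A$ and $B$. Trees are finite, rooted, and unordered, and a node may have any number of children. An *instance* has all its labels in $\Sigma$. A *pattern* may also have variables at its leaves. Its *leaf symbols* are the distinct variables and constants on its leaves. We write $|P|$ for the number of nodes of $P$ and $\cong$ for isomorphism. Isomorphic trees are counted as the same tree.

**Definition 1.** Write $I\sqsubseteq I'$, and say that $I'$ *contains* $I$, if an injection from the nodes of $I$ to those of $I'$ preserves the root, the parent relation, and the labels. The language $L(P)$ consists of the instances that contain $P\sigma$ for some substitution $\sigma$ of instances for variables. A *forest* is a finite set of patterns and denotes the union of their languages.

This is the one-to-one into semantics of Amoth et al. (2001). An *assignment* is a substitution that replaces each variable by a single label. We regard it as fixing the constants.

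**Lemma 1.** *An instance is in $L(P)$ iff it contains $P\alpha$ for some assignment $\alpha$. Hence every member of $L(P)$ has at least $|P|$ nodes, and those with exactly $|P|$ nodes are the trees $P\alpha$.*

We call the trees $P\alpha$ the *tight* instances of $P$.

The target $T$ is always a single pattern, with $n$ nodes, $v$ variables, and $w$ leaf symbols. The queries are as follows.

- MQ$(I)$ reports whether $I\in L(T)$.
- SQ$(h)$ reports whether $L(h)\subseteq L(T)$.
- EQ$(h)$ reports that $L(h)=L(T)$ or returns an instance on which they differ.

Except in Section 5, $h$ and the learner's output may be arbitrary forests, including the empty one. As usual, a resource bound must hold at every point of a run, in terms of the target and the size $m$ of the largest counterexample received so far.

**Definition 2.** The *cost* of a run is the number of queries plus the largest number of trees in a forest submitted to EQ or given as output.

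Cost does not charge for computation or for the size of an MQ or SQ argument.

## 3. Nonlearnability of into-semantics over finite alphabets

### 3.1. Switches and their sums

We build patterns from *braces* and *pairs*:
$$\{P_1,\dots,P_r\}=A(P_1,\dots,P_r),\qquad \langle P,Q\rangle=A(A(P),B(Q)).$$
Longer tuples are nested pairs. Two braces are isomorphic iff their entries agree as multisets. Two pairs are isomorphic iff their entries agree in order. Arithmetic on bits is in $\mathbb F_2$.

**Definition 3.** A *switch* $P=(P^0,P^1)$ consists of two patterns, its *sides*. It is *closed* under $\alpha$ if $P^0\alpha\cong P^1\alpha$, and *open* otherwise. The *sum* of two switches is given by
$$(P\oplus Q)^b=\{\langle P^0,Q^b\rangle,\ \langle P^1,Q^{b+1}\rangle\}.$$
Longer sums use a fixed balanced bracketing. The *flip* $[U,V]$ is the switch $(\langle U,V\rangle,\langle V,U\rangle)$. It is closed iff $U\alpha\cong V\alpha$.

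For example, the sides of $(x,y)\oplus(A,B)$ are $\{\langle x,A\rangle,\langle y,B\rangle\}$ and $\{\langle x,B\rangle,\langle y,A\rangle\}$. They become isomorphic exactly when $x$ and $y$ receive the same label.

A *section* of a side of a sum is obtained by descending from its root, keeping one entry of each brace and both entries of each pair introduced by $\oplus$. It selects one side of each summand.

**Lemma 2.** *Let $S=P_1\oplus\dots\oplus P_r$ and $R=Q_1\oplus\dots\oplus Q_r$.*

*(a) If $P_i^b\alpha\cong Q_i^{b+a_i}\beta$ for all $i,b$, then $S^b\alpha\cong R^{b+\sum a_i}\beta$.*

*(b) $S$ is closed under $\alpha$ iff some $P_i$ is.*

*(c) Every section $P_1^{b_1},\dots,P_r^{b_r}$ of $S^b$ satisfies $\sum b_i=b$.*

*(d) $|S^b|=O(r^2\max_{i,a}|P_i^a|)$.*

### 3.2. Patterns that show only the value of a formula

Fix $N$. We use variables $c_0,\dots,c_{q-1}$ and $z_j,\bar z_j$ for $1\le j\le N$. The *palette* of an assignment is its restriction to $c_0,\dots,c_{q-1}$.

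**Definition 4.** An assignment $\alpha$ is *regular* if its palette is injective and there is a $\xi\in\mathbb F_2^N$ such that, for all $j$,
$$\alpha(z_j)=\alpha(c_{\xi_j}),\qquad \alpha(\bar z_j)=\alpha(c_{\xi_j+1}).$$
We then say that $\alpha$ *encodes* $\xi$.

The *guard* $G$ is the sum of the following flips:

- $[c_a,c_b]$, for all $a<b$;
- $[\{z_j,\bar z_j\},\{c_a,c_b\}]$, for all $j$ and all $a\le b$ with $(a,b)\ne(0,1)$.

An injective palette uses up the alphabet, so each brace $\{z_j,\bar z_j\}\alpha$ then equals exactly one $\{c_a,c_b\}\alpha$ with $a\le b$. This is where finiteness of $\Sigma$ enters. By Lemma 2(b), *the guard is open exactly under the regular assignments*. Under these assignments, $G^b\alpha$ depends only on $b$ and the palette.

For a linear form $\ell$ on $\mathbb F_2^N$, let $X_\ell$ be the sum of $N$ flips whose $j$th summand is $[z_j,\bar z_j]$ if $j\in\operatorname{supp}\ell$, and $[c_0,c_1]$ otherwise. Put $K=X_0$. If $\alpha$ encodes $\xi$, then $K$ is open and Lemma 2(a) gives
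$$X_\ell^b\alpha\cong K^{b+\ell(\xi)}\alpha.\tag{1}$$

**Definition 5.** A *frame* is an ordered full binary tree with a linear form at each leaf. A *formula* on the frame attaches a function $\mathbb F_2\to\mathbb F_2$ to each leaf and a function $\mathbb F_2^2\to\mathbb F_2$ to each internal node. It computes a function of $\xi$ by evaluating the forms and applying these functions from the leaves upward.

Any unary function of a formula is again a formula on the same frame, since it can be absorbed into the top operation.

We define a pattern $\Gamma(\varphi)$ for each formula $\varphi$, by recursion on its frame. For a leaf with form $\ell$ and function $g$, put
$$\Gamma(\varphi)=\{S_0^{g(0)},S_1^{g(1)}\},\qquad\text{where } S_a=G\oplus(X_\ell^a,K^1).\tag{2}$$
For $\varphi=g(\psi,\chi)$, let $\Gamma(\varphi)$ be the brace of the eight tuples
$$\big\langle\,\Gamma(g(\psi,\tau)+\rho_0),\ \Gamma(g(\psi,\tau+1)+\rho_1),\ \Gamma(\chi+\tau),\ \Gamma(\rho_{\chi+\tau})\,\big\rangle,\tag{3}$$
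one for each $(\rho_0,\rho_1,\tau)\in\mathbb F_2^3$. The four formulas in (3) are the messages of the Feige–Kilian–Naor protocol.

**Lemma 3.** *Let $\varphi,\varphi'$ be formulas on the same frame of depth $\Delta$.*

*(a) If $\alpha$ is irregular, then $\Gamma(\varphi)\alpha\cong\Gamma(\varphi')\alpha$.*

*(b) If $\alpha,\alpha'$ have the same palette and encode $\xi,\xi'$, then $\Gamma(\varphi)\alpha\cong\Gamma(\varphi')\alpha'$ iff $\varphi(\xi)=\varphi'(\xi')$.*

*(c) $|\Gamma(\varphi)|=O(32^\Delta q^4N^2)$.*

### 3.3. The targets

Let $k\ge2$ and $d=32k$. Choose a $k\times d$ matrix $M$ over $\mathbb F_2$ that retains rank $k$ after any $8k$ columns are deleted. Such a matrix exists. For random $M$, a given nonzero combination of rows has weight at most $d/4$ with probability at most $e^{-d/8}$, by Hoeffding's inequality, and $2^ke^{-4k}<1$. This is the familiar use of a code as a resilient function (Chor et al., 1985).

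Set $N=2d+2$ and write $\xi=(x,x',s,t)$, where $x,x'\in\mathbb F_2^d$ and $s,t$ are bits. Put $p=Mx$ and $p'=Mx'$. For each nonzero $u\in\mathbb F_2^k$, define
$$\varphi_0=t\cdot\mathbf 1(p\ne p'),$$
$$\varphi_i=s\,u_i\cdot\mathbf 1(p_r=u_r\text{ for }r<i,\text{ and }p_r=0\text{ for }r>i),\qquad 1\le i\le k.$$
These are formulas on frames of depth $\log_2k+O(1)$ that do not depend on $u$. Frame $0$ carries the forms $t$ and $p_r+p'_r$ for $1\le r\le k$. Frame $i\ge1$ carries the forms $s$ and $p_r$ for $r\ne i$.

Write $u^{(i)}=(u_1,\dots,u_i,0,\dots,0)$. For $i\ge1$ we have $\varphi_i=s\,(\mathbf 1(p=u^{(i-1)})+\mathbf 1(p=u^{(i)}))$, so the sum telescopes:
$$f_u:=\sum_{i=0}^k\varphi_i=t\cdot\mathbf 1(p\ne p')+s\,\big(\mathbf 1(p=0)+\mathbf 1(p=u)\big).\tag{4}$$

We also need two tuples, called the *lists*. The entries of $\Lambda$ are the palette variables, the variables $z_j,\bar z_j$ of the coordinates of $x$, and the two braces $\{z_j,\bar z_j\}$ belonging to $s$ and $t$. The entries of $\Lambda'$ are the variables of the coordinates of $x'$. Each variable occurs exactly once in the lists. The target indexed by $u$ is
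$$T_u=\big\langle\langle\Lambda,Y_u^0\rangle,\ \Lambda'\big\rangle,\qquad Y_u=\bigoplus_{i=0}^k\big(\Gamma(\varphi_i),\Gamma(\varphi_i+1)\big).$$
All targets have $v=q+128k+4$ variables, no constant leaves, and the same size $n=O(q^4k^9)$.

To describe their tight instances, define $Z$ like $Y_u$, with each $\varphi_i$ replaced by a constant zero formula on frame $i$. For an assignment $\alpha$ with palette $\pi$ that encodes $(x,x',s,t)$, put
$$E(\pi,x,x',y)=\big\langle\langle\Lambda,Z^y\rangle,\Lambda'\big\rangle\alpha .$$
By Lemmas 2 and 3, this tree does not depend on $s,t$, and
$$T_u\alpha\cong E(\pi,x,x',f_u(\xi)).$$
Distinct quadruples give distinct trees, because the lists determine $\pi,x,x'$ and $Z$ is open. The lists also distinguish these trees from those produced by irregular assignments.

By (4) and Lemma 3(a), the tight instances of $T_u$ are therefore exactly the following:

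1. the trees $T_u\alpha$ with $\alpha$ irregular;
2. the trees $E(\pi,x,x',y)$ with $y=0$, or $Mx\ne Mx'$, or $Mx=0$;
3. the trees $E(\pi,x,x',1)$ with $Mx=Mx'=u$.

The first two kinds do not depend on $u$, and we call them *core trees*. Let $C$ be the set of instances that contain a core tree. Then $C\subseteq L(T_u)$ for every $u$.

### 3.4. Unordered into-trees are not EQ, SQ, and MQ learnable

The first lemma limits what extra children can achieve. Two trees of the third kind can be recombined at the root to form a core tree.

**Lemma 4.** *An instance outside $C$, of any size, belongs to $L(T_u)$ for at most $q(q-1)$ values of $u$.*

The second lemma is the main step. Fix an injective palette $\pi$, and consider the set of core trees
$$\mathcal E=\{E(\pi,x,x',1):Mx=Mx'=0\},\qquad |\mathcal E|=2^{N-2k-2}.$$
Every target matches all of $\mathcal E$, but it also has tight instances outside the core. This turns out to be unavoidable for any $n$-node pattern that matches much of $\mathcal E$, however its variables are placed. Informally, each $\varphi_i$ ignores one direction of the cube of values $p=p'$. Their sum therefore takes the value $1$ an even number of times and cannot single out the origin.

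**Lemma 5.** *Let $H$ be any pattern with $n$ nodes whose tight instances are all core trees. Then $H$ matches at most $2^{N-4k}$ members of $\mathcal E$.*

**Theorem 6.** *For all $q,k\ge2$ there are $2^k-1$ patterns over $q$ labels, each with $q+128k+4$ variables, no constant leaves, and $n=O(q^4k^9)$ nodes, with the following property. Every deterministic learner that identifies them from EQ, SQ, and MQ with forests as hypotheses can be forced to incur cost at least $2^k/q^2-1$ before it receives any counterexample with more than $n$ nodes.*

**Proof:** We first show that a forest $h$ of fewer than $2^k$ trees disagrees with $C$ on an instance with at most $n$ nodes. This is immediate if some tree of $h$ with at most $n$ nodes has a tight instance outside $C$. Otherwise every such tree has exactly $n$ nodes and satisfies the hypothesis of Lemma 5. Larger trees match no member of $\mathcal E$. Hence $h$ matches fewer than $2^{N-3k}\le|\mathcal E|$ members of $\mathcal E$, and an unmatched member is the required instance.

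The adversary answers as though the target language were $C$, using the instances just found as counterexamples. Each answer is false for at most $q(q-1)$ targets:

- A positive answer to MQ or SQ, or a positive counterexample, is valid for all targets, since $C\subseteq L(T_u)$.
- A negative answer to MQ or SQ, or a negative counterexample, is witnessed by one instance $I\notin C$. It is valid whenever $I\notin L(T_u)$, so Lemma 4 applies.

We may assume $2^k>q^2$, since the claim is otherwise trivial. Put $Q=\lceil 2^k/q^2\rceil-1$. Then $Q\,q(q-1)<2^k-1$, so any $Q$ answers are simultaneously valid for some target. If the learner submits to EQ or outputs a forest of at least $2^k$ trees during this period, it has incurred the claimed cost. If it stops after fewer than $Q$ queries with a smaller forest, treat its output as one more equivalence query. Some target is consistent with all the answers and with a counterexample to the output, so the learner fails. Its cost is therefore at least $Q$. □

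The adversary's answers do not depend on $u$, so the argument also covers randomized learners. Choose $u$ uniformly, and let the teacher give the adversary's answer whenever it is valid. A learner that makes at most $Q$ queries, with hypotheses of fewer than $2^k$ trees, succeeds with probability at most $(Q+1)q(q-1)/(2^k-1)$.

**Corollary 7.** *Consider learners that use EQ, SQ, and MQ with forests as hypotheses.*

*(a) For each fixed $q\ge2$, learning a single pattern requires cost $2^{\Omega(v)}$, even when the target and the counterexamples received have size polynomial in $v$.*

*(b) If $\delta(q)/\log q\to\infty$, no learner has cost polynomial in $q,n,m$ on all patterns over $q$ labels with at most $q+\delta(q)$ leaf symbols.*

**Proof:** Part (a) is Theorem 6 with $q$ fixed. For (b), take $k=\lfloor(\delta(q)-4)/128\rfloor$. Then $2^k/q^2$ eventually exceeds every polynomial in $q$ and $k$. □

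## 4. Learning over finite alphabets

Both algorithms in this section use the pruning routine of Amoth et al. (2001). Given a positive instance, it deletes non-root leaves for as long as MQ accepts some deletion. The result is tight, because a larger positive instance has a leaf outside the image of an embedded tight instance.

### 4.1. Listing the tight instances

The first algorithm is the analogue of Angluin's (1988) algorithm for monotone DNF. It shows that Corollary 7(a) is optimal up to the constant in the exponent.

**Theorem 8.** *A pattern with $v$ variables over $q$ labels is learnable from EQ and MQ in time $q^{O(v)}\operatorname{poly}(m)$, with variable-free forests as hypotheses.*

**Proof:** Start with the empty forest. Prune each counterexample and add the result to the forest. The hypothesis always denotes a subset of $L(T)$, so every counterexample is positive and yields a new tight instance. There are at most $q^v$ tight instances. □

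### 4.2. One label per leaf symbol is enough

The second algorithm adapts the duplication step of Amoth et al. An accepted query may be matched differently from the example it came from. We therefore process the labels in order of frequency, which guarantees progress.

Let $I$ be tight, let $a$ be the label of $r\ge2$ leaves, and let $b$ be a label on no leaf. To *split* $a$, form the following query for each ordered pair of distinct $a$-leaves. Relabel the first leaf $b$, leave the second unchanged, and give every other $a$-leaf a new sibling leaf labeled $b$. If MQ accepts one of these queries, prune it and make the result the new $I$.

The algorithm has three stages.

1. Obtain a positive instance from EQ$(\emptyset)$ and prune it to $I$.
2. For $r=|I|,\dots,2$, run *phase $r$*: while some label is absent from the leaves and some label on exactly $r$ leaves can be split, split it.
3. For each leaf label $a$, query the tree obtained from $I$ by changing all $a$-leaves to one other label. In the output, replace each leaf label whose query was accepted by its own variable.

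**Lemma 9.** *If $w\le q$, stage 2 takes polynomial time and ends with $I\cong T\alpha$, where $\alpha$ is injective on the leaf symbols of $T$.*

**Theorem 10.** *Over $q\ge2$ labels, a pattern with at most $q$ leaf symbols is learnable in polynomial time from one positive example and MQ. The output is a single pattern.*

**Proof:** By Lemma 9, it remains only to identify the constant leaves. If $a$ is not a leaf constant of $T$, its query in stage 3 is a tight instance and is accepted. If $a$ is a leaf constant, the query has $n$ nodes and no $a$-leaf, so Lemma 1 shows that it is rejected. The output is thus $T$ up to renaming of variables. □

## 5. Other hypothesis languages

Theorem 6 concerns hypotheses that are forests. For EQ and MQ, a cryptographic assumption rules out subexponential learning with any representation that can be evaluated on an instance in polynomial time.

The assumption is that there are *pseudorandom functions in $NC^1$*. These are functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, with keys of polynomial length, that satisfy two conditions. First, $(\kappa,\xi)\mapsto F_\kappa(\xi)$ has Boolean formulas of depth $O(\log\lambda)$. Second, polynomial-size oracle circuits have negligible advantage in distinguishing $F_\kappa$, for a random key, from a random function. Naor and Reingold (2004) obtain such functions from standard number-theoretic assumptions. We use pseudorandom truth tables as Razborov and Rudich (1997) do.

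**Theorem 11.** *Assume that there are pseudorandom functions in $NC^1$, and fix $q\ge2$. No deterministic algorithm with polynomial-time evaluable hypotheses learns single patterns over $q$ labels from EQ and MQ in time $2^{o(v)}\operatorname{poly}(n,m)$.*

**Proof:** Let $N=\lceil c\log_2\lambda\rceil$, for a constant $c$ chosen below. The function $\xi\mapsto F_\kappa(\xi0\cdots0)$ on $\mathbb F_2^N$ has a formula $\varphi_\kappa$ whose frame is independent of $\kappa$. A leaf that reads a key or padding bit is given the zero form and a constant function.

Let $\Lambda_0$ be the tuple of all $v=q+2N$ variables, and put $T_\kappa=\langle\Lambda_0,\Gamma(\varphi_\kappa)\rangle$. For large $\lambda$, its size $n$ is bounded by a polynomial in $\lambda$ whose degree is independent of $c$. While counterexamples have at most $n$ nodes, the supposed learner therefore takes at most $\lambda^{c_1}$ steps, with $c_1$ independent of $c$. Set $c=c_1+1$.

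Write $\Gamma(b)$ for the pattern of a constant-$b$ formula on this frame. For any $f:\mathbb F_2^N\to\mathbb F_2$, let $L_f$ consist of the instances containing some $\langle\Lambda_0,\Gamma(b)\rangle\alpha$, where $b=f(\xi)$ if $\alpha$ encodes $\xi$, and $b=0$ if $\alpha$ is irregular. By Lemma 3, $L_f=L(T_\kappa)$ when $\varphi_\kappa$ computes $f$.

Given the truth table of $f$, membership in $L_f$ is decidable in polynomial time. There are $q^v=\lambda^{O(1)}$ assignments, and $\sqsubseteq$ can be tested by bottom-up bipartite matching (Matula, 1978).

Fix an injective palette. The *test trees* are the $2^{N+1}$ trees $\langle\Lambda_0,\Gamma(b)\rangle\alpha$ with $b\in\mathbb F_2$ and $\alpha$ regular with this palette. A test tree is in $L_f$ iff $b=f(\xi)$.

A distinguisher reads the truth table of $f$ and simulates the learner for $\lambda^{c_1}$ steps, answering MQ according to $L_f$. It accepts as soon as a hypothesis, possibly the final output, classifies all test trees correctly. It answers every other EQ with a misclassified test tree. If the simulation ends without acceptance, it rejects.

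When $f$ comes from a key, the distinguisher always accepts. In general, an accepted $f$ is determined by the last hypothesis, and hence by the sequence of answers. There are at most $2^{(N+2)\lambda^{c_1}}$ such sequences, while there are at least $2^{\lambda^{c_1+1}}$ functions $f$. A random function is therefore accepted with probability tending to zero, contradicting the assumption. □

## 6. Discussion and future work

Table 1 collects the results.

*Table 1.* Learning a single pattern under one-to-one into semantics. Polynomial factors are omitted from the exponential bounds.

| Alphabet | Queries | Hypotheses | Complexity | Justification |
|---|---|---|---|---|
| Infinite | EQ, SQ | Trees | Polynomial | Amoth et al. (2001) |
| $w\le q$ | EQ, MQ | Trees | Polynomial | Theorem 10 |
| $w\le q+\delta(q)$, $\delta=\omega(\log q)$ | EQ, SQ, MQ | Forests | Superpolynomial | Corollary 7 |
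| Fixed $q\ge2$ | EQ, SQ, MQ | Forests | $2^{\Theta(v)}$ | Theorems 6 and 8 |
| Fixed $q\ge2$ | EQ, MQ | Polynomial-time evaluable | No deterministic $2^{o(v)}$ learner (conditional) | Theorem 11 |

Over an infinite alphabet, a pattern has a tight instance in which all leaf symbols receive different labels, and that instance shows how the variables are repeated. Theorem 10 finds such an instance whenever the alphabet allows one. Unbounded branching is no substitute for labels, because under into semantics a variable constrains only the root label of the subtree it matches.

We have not settled the range $1\le w-q=O(\log q)$. In particular, we do not know whether a shortfall of one label already makes learning hard. The best base of the exponential in $v$ is also open, as is the best bound in terms of target size. For fixed $q$, our construction gives $2^{\Omega(n^{1/9})}$.

## Appendix

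**Proof of Lemma 1:** Given $\sigma$, let $\alpha$ assign to each variable the root label of its image under $\sigma$. Then $P\alpha\sqsubseteq P\sigma$. Conversely, every assignment is a substitution. Finally, an embedding between trees of equal size is an isomorphism. □

**Proof of Lemma 2:** By induction it suffices to prove (a)–(c) for two summands. The entries of $(P\oplus Q)^b$ are the pairs $\langle P^i,Q^j\rangle$ with $i+j=b$, which gives (a) and (c).

For (b), if either summand is closed, the two sides have the same multiset of entries under $\alpha$. If $P$ is open, an isomorphism between the sides must match the entries whose first component is $P^0\alpha$. This forces $Q$ to be closed.

For (d), each of the $\lceil\log_2r\rceil$ levels multiplies the maximum size by at most four and adds a constant. □

**Proof of Lemma 3:** We prove (a) and (b) by induction on the frame, starting with (2). If $\alpha$ is irregular, then $G$ is closed, and so are $S_0$ and $S_1$. Hence $\Gamma(\varphi)\alpha$ does not depend on $g$.

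If $\alpha$ encodes $\xi$, then by (1) the switch $(X_\ell^a,K^1)$ evaluates like $K$ for $a=\ell(\xi)$. For the other value of $a$ it evaluates like the closed switch $(K^1,K^1)$. Thus
$$\Gamma(\varphi)\alpha\cong\big\{(G\oplus K)^{\varphi(\xi)},\ (G\oplus(K^1,K^1))^0\big\}\alpha .$$
This tree depends only on the palette and on $\varphi(\xi)$. The two values of $\varphi(\xi)$ give different trees, because $G\oplus K$ is open.

Now consider (3). Part (a) follows entry by entry. For (b), let $(\mu_0,\mu_1,\iota,\mu)$ be the values at $\xi$ of the four formulas in a tuple. The map $(\rho_0,\rho_1,\tau)\mapsto(\mu_0,\mu_1,\iota)$ is a bijection. Since $\iota=\chi(\xi)+\tau$,
$$\mu_\iota+\mu=g(\psi(\xi),\tau+\iota)+\rho_\iota+\rho_\iota=\varphi(\xi).$$
The eight tuples therefore realize, once each, the eight quadruples with $\mu_\iota+\mu=\varphi(\xi)$. By induction, for a fixed palette, a tuple's isomorphism type determines and is determined by its quadruple. This proves (b).

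For (c), the guard has $O(q^2N)$ summands of constant size, so (2) has $O(q^4N^2)$ nodes. Each use of (3) combines 32 patterns on smaller frames with a constant number of new nodes. □

**Proof of Lemma 4:** Let $I\notin C$. For each $u$ with $I\in L(T_u)$, choose a tree $E(\pi,x,x',1)\sqsubseteq I$ with $Mx=Mx'=u$. If there are more than $q(q-1)$ such $u$, two of the chosen palettes agree on $c_0$ and $c_1$. Let the corresponding trees be $E(\pi,x,x',1)$ and $E(\tilde\pi,\tilde x,\tilde x',1)$, belonging to $u\ne\tilde u$.

The root of each has one child labeled $A$ and one labeled $B$. Use the first embedding on the $A$-branch and the second on the $B$-branch. The images lie in branches of $I$ whose top labels differ, so they are disjoint. The $B$-branch involves only $\Lambda'$, and the palettes agree on $c_0,c_1$. We thus obtain an embedding of $E(\pi,x,\tilde x',1)$ in $I$. This is a core tree because $Mx\ne M\tilde x'$, a contradiction. □

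**Proof of Lemma 5:** Fix one target $T=T_u$. Every core tree is a tight instance of $T$. We may assume that $H$ matches a member of $\mathcal E$, say
$$H\beta\cong E(\pi,x,x',1),\qquad Mx=Mx'=0.$$
So $H$ may be regarded as $T$ with its leaves relabeled.

The *address* of a subexpression of $T$ records the route to it from the root. At a pair it records which entry is taken. At a brace it records only that an entry is taken. In our construction, the entries of any one brace have the same nesting of braces and pairs. Consequently the address can be read from the labels of the proper ancestors, and every isomorphism between leaf relabelings of $T$ preserves addresses.

*Step 1: most coordinates are free.* Each variable of $T$ has one position in the lists. Call coordinate $j$ *free* if the positions of $z_j$ and $\bar z_j$ hold variables of $H$ that each occur only once in the lists of $H$. Let $\nu$ be the number of coordinates that are not free.

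Consider the assignments to $H$ whose list entries spell a regular assignment with palette $\pi$, and the vectors $\xi$ so encoded. If $j$ is not free, one of the following holds.

- One of its positions holds a constant, or a variable shared with a palette position. This fixes $\xi_j$.
- It shares a variable with another coordinate $j'$, which is then not free either. This fixes $\xi_j+\xi_{j'}$.

The two positions of $j$ cannot hold the same variable, since $\beta$ gives them different labels. Hence at most $2^{N-\nu}2^{\nu/2}$ vectors occur. This also bounds the number of members of $\mathcal E$ matched by $H$. If $\nu\ge8k$ the lemma follows, so we assume $\nu<8k$ and derive a contradiction.

Let $J$ be the set of free coordinates of $x$ and $x'$. By the choice of $M$, for each $1\le i\le k$ there is an $e_i\in\mathbb F_2^N$, supported on $J$, whose addition to $\xi$ adds the $i$th unit vector to both $p$ and $p'$.

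For $j\in J$, name the two list variables of $H$ at that coordinate $z_j$ and $\bar z_j$. Replace every other variable of $H$ by its value under $\beta$, and call the result $H'$. Write $0$ and $1$ for the labels $\pi(c_0)$ and $\pi(c_1)$.

For every assignment $\gamma$ of these two labels to the variables of $H'$, the tree $H'\gamma$ is a core tree. Thus $H'\gamma\cong T\alpha_\gamma$ for some $\alpha_\gamma$. The lists show that $\alpha_\gamma$ has palette $\pi$, agrees with $\gamma$ on the variables of $J$, and gives $z_j,\bar z_j$ the labels $0,1$ in some order for $j\notin J$.

For $e$ supported on $J$, let $\gamma_e$ be obtained from $\beta$ by exchanging the values of $z_j$ and $\bar z_j$ wherever $e_j=1$. Then $\alpha_{\gamma_e}$ is regular.

*Step 2: the guards are unchanged by exchanges.* Let $W$ be a subtree of $H'$ at the address of a guard flip $[U,V]$. For every $\gamma$, the tree $W\gamma$ is isomorphic to $\langle U,V\rangle\alpha_\gamma$ or $\langle V,U\rangle\alpha_\gamma$. Count the leaves labeled $1$ while changing one value of $\gamma$ at a time. This shows that each variable of $H'$ occurs in $W$ as often as it does in $\langle U,V\rangle$.

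So either $W$ has no variables, or $U=\{z_j,\bar z_j\}$ with $j\in J$. In the latter case $W$ is a pair of two-leaf braces, whose leaves are $z_j$, $\bar z_j$, and two constants. Suppose the variables lie in different braces. Each brace equals the fixed tree $V\pi$ for at most one value of its variable. We could then choose $\gamma$ so that neither does, which is impossible. Hence the variables lie in the same brace. In all cases, the isomorphism type of $W\gamma_e$ is independent of $e$.

*Step 3: a parity subtree depends only on its form.* Let $W$ be a subtree of $H'$ at the address of the summand $(X_\ell^a,K^1)$ in (2). At this address $T$ has only the subtrees $X_\ell^0$, $X_\ell^1$, and $K^1$. So $W\gamma$ is always isomorphic to one of these under $\alpha_\gamma$. Put $J_\ell=J\cap\operatorname{supp}\ell$.

Call a subtree of $W$ at the address of the $j$th flip a *$j$-pair*. Under $\gamma$, its two leaves have labels $0$ and $1$ in some order, except possibly when $j\in J_\ell$ and $\gamma(z_j)=\gamma(\bar z_j)$. It follows that each $j$-pair has one of two forms:

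- its leaves are the constants $0$ and $1$; or
- $j\in J_\ell$ and its leaves are $z_j$ and $\bar z_j$.

Indeed, any other pair containing a variable could be given labels other than one $0$ and one $1$ by an assignment outside the exceptional case.

Now let $\gamma$ be identically $0$. The pairs with equal labels in $W\gamma$ are exactly those of the second form. In $X_\ell^a\alpha_\gamma$ they are all the $j$-pairs with $j\in J_\ell$, while $K^1\alpha_\gamma$ has none. Thus either $W$ has no variables, or *every* $j$-pair with $j\in J_\ell$ has the second form.

In the latter case, exchanging the values of $z_j$ and $\bar z_j$ reverses every $j$-pair if $j\in J_\ell$, and has no effect otherwise. By (1), $W\gamma_e\cong K^b\pi$ for some $b$. Reversing all $j$-pairs respects isomorphism, because it is defined by an address. By Lemma 2(a), it turns $K^b\pi$ into $K^{b+1}\pi$. In both cases, therefore, for $e,e'$ supported on $J$,
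$$W\gamma_{e+e'}\cong W\gamma_e\qquad\text{whenever }\ell(e')=0.$$

*Step 4: summing over a cube.* In the subtree of $H'$ corresponding to $Y_u^0$, choose a section $W_0,\dots,W_k$. The leaves of $W_i$ are partitioned among subtrees of the kinds treated in Steps 2 and 3, and the forms involved are those of frame $i$. For $i\ge1$ all these forms vanish on $e_i$. The forms of frame $0$ vanish on $e_1$. Hence
$$W_i\gamma_{e+e_i}\cong W_i\gamma_e\quad(i\ge1),\qquad W_0\gamma_{e+e_1}\cong W_0\gamma_e.\tag{5}$$

Let $\mathcal V$ be the span of $e_1,\dots,e_k$. For $e\in\mathcal V$ we have
$$H'\gamma_e\cong E(\pi,x_e,x'_e,y(e)),$$
where $Mx_e=Mx'_e$, and this vector is zero only for $e=0$. The isomorphism carries our section to a section of $Z^{y(e)}$. By Lemma 3(b), the isomorphism type of $W_i\gamma_e$ determines which side $b_i(e)$ of the $i$th summand is selected. By Lemma 2(c),
$$y(e)=\sum_{i=0}^k b_i(e).$$

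By (5), each $b_i$ is invariant under translation by a nonzero element of $\mathcal V$, so its sum over $\mathcal V$ is zero in $\mathbb F_2$. (This cancellation is the one used in multiparty communication by Babai, Nisan, and Szegedy, 1992.) Therefore $\sum_{e\in\mathcal V}y(e)=0$. Since $y(0)=1$, some $e\ne0$ has $y(e)=1$. Then $H'\gamma_e$ is a tight instance of $H$ with $y=1$ and $Mx_e=Mx'_e\ne0$. It is not a core tree, which is the desired contradiction. □

**Proof of Lemma 9:** An accepted splitting query has as many internal nodes as $T$, and so does the tight instance obtained by pruning it. Hence no internal node of the query becomes a leaf. After a split in phase $r$, the labels $a$ and $b$ therefore occur on at most $r-1$ leaves each, and no other label has gained a leaf. The number of labels on at least $r$ leaves decreases, so each phase makes at most $n$ splits. This gives the time bound.

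Given a representation $I\cong T\alpha$, call a label *mixed* if $\alpha$ maps two leaf symbols to it. Suppose $a$ is mixed. Fewer than $w\le q$ labels then occur on leaves, so an absent label $b$ exists. One of the two symbols mapped to $a$ is a variable. Take an occurrence of that variable as the first leaf of the splitting query, and an occurrence of the other symbol as the second. Reassigning the variable to $b$ shows that the query is accepted. Thus a mixed label can always be split.

We prove by downward induction that after phase $r$ no label on at least $r$ leaves is mixed, in any representation of $I$. At the start of phase $r$, let $R$ be the set of labels on more than $r$ leaves, and call a leaf symbol *heavy* if it occurs more than $r$ times in $T$. By induction, or trivially in the first phase, the heavy symbols correspond bijectively to $R$, with equal numbers of occurrences.

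We claim that throughout the phase the labels of $R$ keep their counts and remain unmixed. If this holds before a split, then $a,b\notin R$. After the split, labels outside $R$ still occur on at most $r$ leaves, so every heavy symbol must be mapped into $R$. No count in $R$ has increased, and the heavy symbols need the entire original total. Hence all counts in $R$ are unchanged, and these leaves are exactly the occurrences of heavy symbols. There are $|R|$ heavy symbols covering $|R|$ labels, so none of these labels is mixed. This proves the claim.

When the phase ends, no label on exactly $r$ leaves is mixed either, since it could otherwise be split. This completes the induction. A label on a single leaf cannot be mixed, so $\alpha$ is injective on the leaf symbols after stage 2. □
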